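# Maximal fairness for any number of classes and groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Defrance and De Bie showed that seven common fairness measures admit twelve maximal combinations when there are two classes and two demographic groups. We determine the maximal combinations for every number of classes $K$ and every number of groups $G$. For $K=2$, their twelve are the answer for every $G$ and for all base rates that are not all equal. For $K\ge3$, combinations of four measures become possible, and the answer changes exactly once as groups are added. There are nine maximal combinations if $G<K$, and twelve, forming a different list from the binary one, if $G\ge K$. In the latter case we give the feasible base rates in closed form. For binary classification we also characterize the possible combinations of arbitrary linear-fractional measures.

## 1 Introduction

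The dispute over the COMPAS recidivism score showed that reasonable demands on a classifier can contradict each other. Chouldechova [5] and Kleinberg et al. [14] made this precise: when base rates differ, equal error rates and equally reliable predictions can only be had together in degenerate cases. Defrance and De Bie [6] asked which demands *can* be met together, and found twelve maximal combinations among seven measures. Their theorem concerns two classes and two groups. They left more groups, other prediction problems and other measures open.

**Contributions.** We solve the problem for all $K\ge2$ and $G\ge2$ (Theorem 1). The numbers of maximal combinations are as follows.

| Setting | Of two measures | Of three | Of four | Total |
|---|---|---|---|---|
| $K=2$, any $G$ | 7 | 5 | 0 | 12 |
| $K\ge3$, $G<K$ | 0 | 6 | 3 | 9 |
| $K\ge3$, $G\ge K$ | 1 | 9 | 2 | 12 |

The theorem of [6] is the case $K=G=2$. We also settle two natural variants of the multiclass definitions. For arbitrary linear-fractional measures, we show that groups beyond the first $K$ never affect possibility, and we characterize all possible combinations when $K=2$ (Theorem 2).

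## 2 Related Work

### 2.1 Fairness definitions

Putzel and Lee [17] distinguish classwise from term-by-term definitions of multiclass fairness. Grazioso et al. [10] give a recent taxonomy for several classes and groups. Celis et al. [4] treat fairness statistics as linear-fractional functions. The level sets of such statistics were studied by Flach [8], and the picture of binary confusion matrices as a tetrahedron can be found in [15].

### 2.2 Prior work on combining fairness definitions

The closest work is [6] and its journal version [7], which adds an analysis of accuracy and also concerns binary classification. Further incompatibilities for binary classifiers are given in [13, 16].

For several classes, earlier work concerns the three criteria of independence, separation and sufficiency. With unequal base rates and positive probabilities, sufficiency excludes the other two, whereas independence and separation can coexist [1, 10]. We know of no earlier classification of maximal combinations for $K\ge3$.

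The geometry behind Theorem 2, that of common transversals to lines in space, is classical [3, 11].

## 3 Maximal Combinations of Fairness Definitions

Group $g$ has a $K\times K$ confusion matrix $C_g$. Its entry $C_g(i,j)$ is the fraction of the group with true class $i$ and predicted class $j$. The row sums $p_{gk}>0$ are the base rates, and they form a $G\times K$ matrix $P$ with rows $p_g$. The column sums are $q_{gk}$, and the sum of the off-diagonal entries is the error rate $e_g$. Comparing class $k$ with the rest gives four cells:

$$TP=C_g(k,k),\qquad FN=p-TP,\qquad FP=q-TP,\qquad TN=1-p-FP.$$

We omit the indices $g,k$ when a formula holds for all of them. We write

$$m_k=\min_g p_{gk},\qquad M_k=\max_g p_{gk},\qquad \mu=\sum_k m_k .$$

We call $P$ *generic* if it has rank $\min(K,G)$ and no constant column. Almost every $P$ is generic. Since $P\mathbf 1=\mathbf 1$,

$$\operatorname{rank}P=K\ \text{ and }\ Pv=c\mathbf 1\quad\Longrightarrow\quad v=c\mathbf 1. \tag{1}$$

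**Definition 1 (Possibility, after [6]).** A *solution* of a combination of measures at $P$ is a tuple of confusion matrices with positive entries and base rates $P$ that satisfies all its measures. The combination is *possible at $P$* if every entry of every matrix takes a set of values of positive Lebesgue measure as the solution varies. It is *possible* if this holds for a set of $P$ of positive measure. It is *maximal* if it is possible and no larger combination is.

Positivity makes explicit the practice in [6] of discarding branches on which a cell vanishes. Without it, the branches $TP=0$ and $FP=0$ would together make Chouldechova's impossible triple count as possible.

For $K\ge3$, the cells of different classes cannot be chosen independently. The following lemma gives the constraints that are always present.

**Lemma 1.** *Let $K\ge3$. A positive confusion matrix with base rates $p_k$ and errors $FN_k,FP_k$ exists if and only if*

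$$\sum_k FN_k=\sum_k FP_k=:e,\qquad 0<FN_k<p_k,\qquad FP_k>0,\qquad FN_k+FP_k<e. \tag{2}$$

*In that case each off-diagonal entry can be varied over an interval without changing these data.*

*Proof.* The number $e-FN_k-FP_k$ is the sum of the off-diagonal entries outside row and column $k$. Such entries exist because $K\ge3$, so (2) is necessary.

Conversely, reserve a small $\varepsilon>0$ for each off-diagonal entry. The remaining margins still satisfy (2). We must send the supply $FN_i$ of row $i$ to the columns $j\ne i$, which have demands $FP_j$. By the supply–demand theorem [9], this can be done if the supply of every set of rows is at most the demand of the columns it can reach. Two or more rows reach all columns. For the single row $k$, the condition is $FN_k\le e-FP_k$, which holds. The diagonal entries $p_k-FN_k$ are positive.

Finally, for distinct $i,j,k$, we can add a small amount to the entries $(i,j),(j,k),(k,i)$ and subtract it from their transposes. This preserves all the data. ∎

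For $K\ge3$ it therefore suffices to satisfy (2) in each group while every $FN_{gk}$ varies over an interval. The equality in (2) is equivalent to $\sum_k q_k=1$. In the families below, $s$ ranges over a sufficiently small interval $(0,s_0)$, where $s_0$ may depend on $P$.

### 3.1 Fairness measures considered

Each measure in Table 1 requires a statistic to be equal in all groups. We use the names of [6]; in [7], PE is called false omission rate parity. For $K=2$, the first six measures refer to the positive class, as in [6]. For $K\ge3$, they are imposed for every class. Other conventions are treated in Sec. 3.6.

*Table 1. The seven measures.*

| Measure | Statistic |
|---|---|
| Demographic parity (DP) | $q$ |
| Equal opportunity (EOP) | $TP/p$ |
| False positive parity (FPP) | $FP/(1-p)$ |
| Predictive parity (PP) | $TP/q$ |
| Predictive equality (PE) | $FN/(1-q)$ |
| Treatment equality (TE) | $FN/FP$ |
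| Overall accuracy equality (OaE) | $1-e$ |

### 3.2 Combining two fairness measures

We start with the pairs that will turn out to be maximal in some setting.

**Proposition 3.1.** *For $K=2$, the seven pairs in Table 2 are possible at every $P$. For $K\ge3$, the pair {DP, TE} is possible at every $P$.*

*Table 2. Solutions for two classes and any number of groups.*

| Combination | Family of solutions |
|---|---|
| DP, PP | $TP=FP=s$ |
| DP, PE | $FN=TN=s$ |
| DP, TE | $FN=(1+s)(p-s)$, $FP=s(p-s)$ |
| DP, OaE | $TP=p/2+s$, $FP=(1-p)/2+s$ |
| EOP, PE | $FN=TN=sp$ |
| FPP, PP | $TP=FP=s(1-p)$ |
| TE, OaE | $FN=FP=s$ |
| DP, EOP, FPP | $TP=sp$, $FP=s(1-p)$ |
| EOP, FPP, OaE | $FN=sp$, $FP=s(1-p)$ |
| PP, PE, OaE | $FN=s(1-q)$, $FP=sq$, where $q=\frac{p-s}{1-2s}$ |
| EOP, PP, TE | $FN=FP=sp$ |
| FPP, PE, TE | $FN=FP=s(1-p)$ |

*Proof.* Each line of Table 2 specifies one cell in each row of the matrix, and hence the whole matrix. Substitution shows that the listed statistics do not depend on $p$. For small $s$, all cells are positive, continuous and non-constant in $s$.

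For $K\ge3$, put $q_1=1-(K-1)s$ and $q_k=s$ for $k\ge2$. In each group, set

$$FN_1=s^2(q_1-p_1),\qquad FP_1=(1+s^2)(q_1-p_1),$$
$$FN_k=(1+s)(p_k-s),\qquad FP_k=s(p_k-s)\qquad(k\ge2).$$

Then $FN-FP=p-q$, and DP and TE hold. Only the last inequality of (2) needs comment. For $k=1$, it holds because $FN_1=O(s^2)$ is smaller than $FP_2$. For $k\ge2$, it holds because $FP_k=O(s)$ is smaller than $FN_j$ for any $j\notin\{1,k\}$. ∎

### 3.3 Combining three fairness measures

The list of five binary triples is due to [6]. We need a version that holds at each individual $P$, and we give a short proof of it.

**Proposition 3.2.** *Let $K=2$, and suppose the base rates are not all equal.*

1. *The five triples in Table 2 are possible at $P$.*
2. *The triple {DP, EOP, OaE} forces $TP=p/2$, and {DP, FPP, OaE} forces $FP=(1-p)/2$.*
3. *The other 28 triples have no solution.*

*Proof.* Part 1 follows from Table 2 as before.

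For the other parts, take two groups with different base rates in a solution. Interpolate each cell between them by an affine function of $p$, so that $TP+FN=p$ and $FP+TN=1-p$. Write $X\sim Y$ if the function $X$ is a positive multiple of $Y$. Five of the measures become edges of a graph on the four cells:

$$\text{EOP}: TP\sim FN,\quad \text{FPP}: FP\sim TN,\quad \text{PP}: TP\sim FP,\quad \text{PE}: FN\sim TN,\quad \text{TE}: FN\sim FP.$$

DP says that $TP+FP$ and $FN+TN$ are constant. OaE says that $FN+FP$ and $TP+TN$ are constant.

First, none of {DP, PP}, {DP, PE} and {TE, OaE} allows a third measure. In each, two proportional cells have a constant sum, so both are constant. They lie in different rows, so the other two cells have slopes $1$ and $-1$. No further edge can then hold. The other one of DP and OaE also fails, because it adds a constant cell to a non-constant one.

The remaining triples fall into four cases.

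- *Three edges.* They form a triangle or a spanning tree. A spanning tree would give $p\sim1-p$. The triangles are {EOP, PP, TE} and {FPP, PE, TE}.
- *DP and two of EOP, FPP, TE.* The pair {EOP, TE} implies PP, and {FPP, TE} implies PE. Only {EOP, FPP} remains.
- *OaE and two of EOP, FPP, PP, PE.* The pairs {EOP, PP} and {FPP, PE} imply TE. The pair {EOP, PE} gives $TP+TN\sim p$, and {FPP, PP} gives $TP+TN\sim1-p$. Only {EOP, FPP} and {PP, PE} remain.
- *DP, OaE and one of EOP, FPP.* DP and OaE force $TP$ to have slope $1/2$ and $FP$ to have slope $-1/2$. This gives part 2. ∎

In particular, {PP, PE, OaE} is possible at all base rates in $(0,1)$, although the numerical study in [6] suggested otherwise.

We now turn to $K\ge3$. We call the following nine sets the *cores*:

> {DP, EOP, FPP}, {EOP, PP, TE}, {FPP, PE, TE},
> {DP, PP}, {DP, PE}, {DP, TE}, {EOP, PE}, {FPP, PP}, {PP, PE}.

**Proposition 3.3.** *Let $K\ge3$, and suppose the rows of $P$ are not all equal. Every combination with a solution at $P$ is contained in the union of a core and {OaE}.*

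*Proof.* Choose a class whose base rate is not constant. Its four cells form a positive binary solution of all measures in the combination other than OaE. By Proposition 3.2, any three of these measures form a core. Each pair of the six classwise measures lies in exactly one core, so all of them lie in a single core. ∎

**Proposition 3.4.** *Let $K\ge3$. Each triple in Table 3 is possible at every $P$ that satisfies the listed condition. If the condition in row 8 or 9 fails, that triple has no solution. The same holds for row 7 when $\operatorname{rank}P=K$.*

*Table 3. Triples for three or more classes.*

| | Combination | Condition on $P$ | Family of solutions |
|---|---|---|---|
| 1 | DP, EOP, FPP | none | $C_g(i,j)=p_{gi}q_j$, for any positive probability vector $q$ |
| 2 | EOP, FPP, OaE | none | $C_g(i,j)=sp_{gi}$ for $i\ne j$ |
| 3 | PP, PE, OaE | none | $C_g(i,j)=sq_{gj}$ for $i\neq j$, where $q=\frac{p-s}{1-Ks}$ |
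| 4 | DP, EOP, OaE | none | $q=\frac1K$, $TP=(\frac1K+s)p$ |
| 5 | DP, FPP, OaE | none | $q=\frac1K$, $FP=(\frac1K+s)(1-p)$ |
| 6 | FPP, PP, OaE | none | $q=\frac{1-p}{K-1}$, $TP=s(1-p)$ |
| 7 | EOP, PE, OaE | $\max_k M_k<\frac1{K-1}$ | $q=1-(K-1)p$, $TP=sp$ |
| 8 | DP, PP, OaE | $\sum_k M_k<K-1$ | $q_k=\frac{1-M_k}{\sum_j(1-M_j)}$, $TP=s$ |
| 9 | DP, PE, OaE | $\mu>\max\{\max_k M_k,\ \sum_k M_k-1,\ \frac1{K-1}\}$ | $FN_k=(1-s)m_k$, with $q$ as in the proof |

*Proof.* Rows 1–3 give positive matrices directly, with the diagonal determined by the row sums. Their cells are as follows, and the measures can be read off.

- Row 1: $TP=qp$ and $FP=q(1-p)$.
- Row 2: $FN=(K-1)sp$, $FP=s(1-p)$ and $e=(K-1)s$.
- Row 3: $FN=s(1-q)$, $FP=(K-1)sq$, $TP=(1-(K-1)s)q$ and $e=(K-1)s$.

In rows 4–8 we have $\sum_k q_k=1$, and the measures hold by substitution. It remains to check the inequalities in (2). At $s=0$, rows 4 and 5 give the cells of the positive matrices $C_g(i,j)=p_{gi}/K$, so the inequalities persist for small $s$. In rows 6–8, $TP\to0$ and $e\to1$ as $s\to0$. It therefore suffices that $q>0$ and $p+q<1$. Both follow from $K\ge3$ and the listed conditions.

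*Necessity in row 7.* EOP and PE give $1-q_{gk}=c_kp_{gk}$ for some vector $c$. Summing over $k$ gives $Pc=(K-1)\mathbf 1$. By (1), $q=1-(K-1)p$, and this must be positive.

*Necessity in row 8.* DP and PP make $q_k$ and $TP_k$ independent of the group. With $\tau=\sum_k TP_k$, condition (2) gives $M_k+q_k-2TP_k<1-\tau$. Summing over $k$ gives
$$\sum_k M_k<K-1-(K-2)\tau<K-1.$$

*Row 9.* DP and PE hold exactly when $q_k$ and $FN_k$ are independent of the group, and OaE then follows. Since $FP_{gk}=q_k-p_{gk}+FN_k$, condition (2) for all groups becomes

$$0<FN_k<m_k,\qquad M_k-FN_k<q_k<e+m_k-2FN_k,\qquad \sum_k q_k=1.$$

Given the numbers $FN_k$, such a $q$ exists if and only if

$$M_k-m_k<\sum_{j\ne k}FN_j\ \text{ for all }k,\qquad \sum_k M_k-e<1<(K-2)e+\mu .$$

These inequalities are strict, and they are preserved when any $FN_k$ increases. They can therefore be met with $FN_k<m_k$ if and only if they hold at $FN_k=m_k$. This is the listed condition. When it holds, $FN_k=(1-s)m_k$ works for all small $s$. ∎

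### 3.4 Combining four fairness measures

With two classes, no four of the measures can be combined. This changes as soon as there is a third class.

**Proposition 3.5.** *Let $K\ge3$. The combination {FPP, PE, TE, OaE} is possible at every $P$. The combination {EOP, PP, TE, OaE} is possible at $P$ if $\max_k M_k<1/2$. When $\operatorname{rank}P=K$, it has no solution otherwise.*

*Proof.* For the first combination, take $FN=FP=s(1-p)$. Then $q=p$ and $e=(K-1)s$, so the four measures hold. Condition (2) holds because $2(1-p)<K-1$.

For the second, take $FN=FP=sp$. Then $q=p$ and $e=s$, so the four measures hold. Condition (2) holds because $2p<1$.

Conversely, EOP and TE give $FN_{gk}=a_kp_{gk}$ and $FP_{gk}=b_kp_{gk}$, and OaE gives $Pa=Pb=e\mathbf 1$. By (1), $FN+FP=2ep$. Now (2) forces $p<1/2$. ∎

It remains to decide whether OaE can be added to the cores {DP, EOP, FPP} and {DP, TE}. This is where the number of groups matters.

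**Proposition 3.6.** *Let $K\ge3$. Each of {DP, EOP, FPP, OaE} and {DP, TE, OaE} is possible if and only if $G<K$. In that case the first is possible at almost every $P$.*

*Proof.* Let
$$V(P)=\{v: Pv\in\mathbb R\mathbf 1\}=\mathbb R\mathbf 1\oplus\ker P.$$

*The first combination.* Let $P$ be generic. EOP and FPP give $q_{gk}=a_kp_{gk}+b_k(1-p_{gk})$. No column of $P$ is constant, so DP forces $a_k=b_k=q_k$. The accuracy in group $g$ is then $(Pq)_g$, and OaE means $q\in V(P)$. If $G\ge K$, then (1) makes $q$ uniform, so $TP=p/K$ cannot vary.

Now let $G<K$. The space $V(P)\cap\mathbf 1^\perp$ is the orthogonal complement, within $\mathbf 1^\perp$, of the $G-1$ differences $p_g-p_1$. Coordinate $k$ vanishes on this whole space only if the differences span a space containing the projection of the $k$th unit vector onto $\mathbf 1^\perp$. That projection is a fixed nonzero vector, and $G\le\dim\mathbf 1^\perp$. Hence it is linearly independent of the differences for almost every $P$.

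A real vector space is not a finite union of proper subspaces. So, for almost every $P$, some $v\in V(P)\cap\mathbf 1^\perp$ has no zero coordinate. Use row 1 of Table 3 with $q=\mathbf 1/K+sv$.

*The second combination.* Let $P$ be generic. DP gives $FN_{gk}-FP_{gk}=p_{gk}-q_k$, and TE gives $FN_{gk}=\rho_kFP_{gk}$. Column $k$ is not constant, so $\rho_k\ne1$. With $\lambda_k=1/(\rho_k-1)$, we obtain

$$FP_{gk}=\lambda_k(p_{gk}-q_k),\qquad FN_{gk}=(1+\lambda_k)(p_{gk}-q_k). \tag{3}$$

Conversely, at any $P$, cells of the form (3) that satisfy (2) obey DP and TE. Since $e_g=(P\lambda)_g-\lambda\cdot q$, OaE means $\lambda\in V(P)$. If $G\ge K$, then $\lambda$ is constant by (1). This gives $e_g=0$, so there is no solution at generic $P$.

For $G<K$, we construct an open set of suitable $P$. Put
$$u=\mathbf 1/K,\qquad w=(K-1,-1,\dots,-1),\qquad q^*=u-\delta w,\qquad \lambda^*_k=\frac1{K^2\delta w_k}.$$
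At the base rates $u$, formula (3) gives $FP_k=1/K^2$, $FN_k=1/K^2+\delta w_k$ and $e=1/K$. Since $K\ge3$, we can fix a small $\delta>0$ for which (2) holds. In particular, $1+\lambda^*_k\ne0$.

As $G-1\le K-2$, there are linearly independent vectors $d_2,\dots,d_G$ orthogonal to both $\mathbf 1$ and $\lambda^*$. Take them small enough that (2) also holds at each $u+d_g$. The matrix $P^*$ with rows $u,u+d_2,\dots,u+d_G$ has rank $G$, and $\lambda^*\in V(P^*)$.

Near $P^*$ the rank remains $G$, so $V(P)$ varies continuously. Let $\lambda$ be the orthogonal projection of $\lambda^*$ onto $V(P)$, and let $q=q^*+sw$. For all $P$ near $P^*$ and all small $s$, the cells (3) satisfy (2) and the three measures. Every $FN_{gk}$ varies with $s$, because $(1+\lambda_k)w_k\ne0$. ∎

### 3.5 Integration of the results

The propositions together give our main result.

**Theorem 1.** *For $K\ge2$ classes and $G\ge2$ groups, the maximal combinations of the seven measures are as follows.*

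**(a)** *If $K=2$, they are the twelve combinations of Table 2. Moreover, at every $P$ whose rows are not all equal, the combinations possible at $P$ are exactly the subsets of these twelve.*

**(b)** *If $K\ge3$ and $G<K$, there are nine:*

- *{DP, EOP, FPP, OaE}, {EOP, PP, TE, OaE} and {FPP, PE, TE, OaE};*
- *{DP, PP, OaE}, {DP, PE, OaE}, {DP, TE, OaE}, {EOP, PE, OaE}, {FPP, PP, OaE} and {PP, PE, OaE}.*

**(c)** *If $K\ge3$ and $G\ge K$, there are twelve:*

- *{EOP, PP, TE, OaE} and {FPP, PE, TE, OaE};*
- *the nine triples of Table 3;*
- *{DP, TE}.*

*Eight of these are possible at every $P$. At any $P$ of rank $K$, the other four are possible exactly under the conditions in rows 7–9 of Table 3 and in Proposition 3.5.*

*Proof.* Subsets of a possible combination are possible.

(a) Propositions 3.1 and 3.2 show that the twelve combinations are possible at $P$ and that no other triple is. The five triples contain fourteen pairs, and Table 2 lists the other seven. No set of four measures has all its triples among the five.

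(b) By Proposition 3.3, every possible combination lies in a core extended by OaE. The nine listed sets are these extensions. The conditions in Propositions 3.4 and 3.5 all hold near uniform base rates, so seven of the extensions are possible for every $G$. The other two are possible by Proposition 3.6.

(c) The same seven extensions remain possible, and hence maximal. By Proposition 3.6, the other two are impossible, so we examine their subsets. The four triples inside {DP, EOP, FPP, OaE} are possible, by rows 1, 2, 4 and 5 of Table 3. They lie in no other extension, so they are maximal. Inside {DP, TE, OaE}, the pair {DP, TE} is possible by Proposition 3.1 and lies in no other extension. The other two pairs lie in larger possible combinations. The statements about base rates follow from Propositions 3.1, 3.4 and 3.5. ∎

Only some of these combinations are compatible with very accurate classifiers, and which ones does not depend on $G$.

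**Proposition 3.7.** *Let $K\ge3$. A combination has solutions with arbitrarily small error rates, at a set of $P$ of positive measure, if and only if it is contained in one of*

> *{EOP, FPP, OaE}, {PP, PE, OaE}, {EOP, PP, TE, OaE}, {FPP, PE, TE, OaE}.*

*Proof.* The families given for these four have $e\to0$ as $s\to0$. Conversely, $e\to0$ implies $q\to p$ and $TP/TN\to p/(1-p)$. DP equalizes $q$, while {EOP, PE} and {FPP, PP} each equalize $TP/TN$. Each of these would therefore force equal base rates. Proposition 3.3 leaves only subsets of the four listed sets. ∎

### 3.6 Combining other fairness measures

We first consider stricter multiclass definitions. *Separation* requires $C_g(i,j)/p_{gi}$ to be independent of $g$ for all $i,j$. *Sufficiency* requires the same of $C_g(i,j)/q_{gj}$. *Classwise accuracy equality* requires $FN_{gk}+FP_{gk}$ to be independent of $g$ for every $k$.

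**Proposition 3.8.** *Let $K\ge3$.*

1. *If separation and sufficiency are added to the seven measures, there are still nine maximal combinations for $G<K$ and twelve for $G\ge K$. Separation joins exactly those containing both EOP and FPP. Sufficiency joins only {PP, PE, OaE}.*
2. *If instead OaE is replaced by classwise accuracy equality, there are fifteen maximal combinations for every $G$: the nine cores and the six pairs containing the new measure.*

*Proof.* For the impossibility claims, let $P$ be generic.

1. A square matrix $A$ with positive off-diagonal entries has at most one positive left null vector, up to scaling. Indeed, given two such vectors $x,y$, choose $t$ so that $x-ty$ is nonnegative and vanishes in some coordinate $k$. The $k$th equation of $(x-ty)A=0$ then forces $x=ty$. This is the usual Perron–Frobenius argument.

   Separation means $C_g=\operatorname{diag}(p_g)W$ for a positive stochastic matrix $W$, and it implies EOP. Adding PP gives $q_{gk}=c_kp_{gk}$, that is, $p_g(W-\operatorname{diag}c)=0$. Adding PE gives $1-q_{gk}=c_kp_{gk}$, that is, $p_g(J-W-\operatorname{diag}c)=0$, where $J$ is the all-ones matrix. Either would force equal base rates. TE is excluded as well, since with EOP it implies PP.

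   If $G\ge K$, separation and DP make the columns of $W$ constant by (1), so FPP holds. Proposition 3.6 then excludes adding OaE. All remaining combinations with separation are realized by rows 1 and 2 of Table 3 and, for $G<K$, by the first family in Proposition 3.6. Every entry varies in these families.

   Sufficiency with DP would make all the matrices equal. Thus, under sufficiency, the transposed matrices satisfy separation with base rates $q_g$ that are not all equal. Transposition exchanges EOP with PP and FPP with PE, and it preserves TE. So sufficiency also excludes EOP, FPP, TE and separation. Row 3 of Table 3 satisfies sufficiency, and every entry in it varies.

2. We show that no triple containing the new measure is possible. Applying Proposition 3.2 to each class leaves four choices for the other two measures.

   - {DP, EOP} fixes $TP=p/2$.
   - {DP, FPP} gives $e=(K-1)/2\ge1$.
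   - {EOP, FPP} gives $FN=a_kp$ and $FP=a_k(1-p)$. Then (2) gives $a_k<e$ for all $k$, contradicting $e=\sum_k a_kp_k$.
   - {PP, PE} gives $FP=a_kq$ and $FN=b_k(1-q)$. Here $q$ differs between groups because $p$ does, so $a_k=b_k$. The same contradiction follows, with $q$ in place of $p$.

   The cores are possible by the earlier propositions. For the six pairs, let $\alpha$ range over $[1/4,1/3]$, put $\beta=\alpha/(K-1)$, and set
   $$FN=\frac\alpha K+\theta\Big(p-\frac1K\Big),\qquad FP=\frac\alpha K-\theta\Big(p-\frac1K\Big).$$
   The values $\theta=0,\ \frac12,\ \alpha,\ \beta,\ \frac{\alpha}{2\alpha-1},\ \frac{\beta}{2\beta-1}$ give TE, DP, EOP, FPP, PP and PE, respectively. Near uniform base rates, (2) holds and $FN$ varies with $\alpha$. ∎

More generally, a *ratio measure* requires $u(C_g)/v(C_g)$ to be equal across groups. Here $u$ and $v$ are linearly independent linear forms, and $v$ is positive on positive matrices. Every measure above is a set of ratio measures. Other examples are equality of $F_\beta$ scores, of Jaccard indices and of expected costs.

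**Proposition 3.9.** *A set of ratio measures that is possible for $G$ groups is possible for fewer groups. If it is possible for $K$ groups, it is possible for any number of groups.*

*Proof.* The constraints between two groups are bilinear, so finitely many of them imply the rest. All sets involved are therefore semialgebraic. In particular, they are measurable and have finitely many path components [2]. The first claim follows by deleting groups and applying Fubini's theorem.

For the second claim, let $P$ be an invertible $K\times K$ matrix at which the set is possible. Give each extra group base rates $wP$, for its own positive probability vector $w$, and the confusion matrix $\sum_g w_gC_g$. This matrix has the common value of every ratio.

Fix $(i,j)$. Since $C_1(i,j)$ takes infinitely many values, it differs at the two ends of some path of solutions. For $w$ outside a hyperplane, so does $\sum_g w_gC_g(i,j)$, which then takes an interval of values. Almost every $w$ therefore works for all entries. The resulting vectors $wP$ form a set of positive measure, and Fubini's theorem completes the proof. ∎

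By Proposition 3.6, the number $K$ cannot be lowered here for any $K\ge3$.

For $K=2$ we can describe all possible sets of ratio measures. Regard $(TP,FN,FP,TN)$ as a point of real projective 3-space. The positive matrices form an open tetrahedron $\Delta$. The *axis* of the measure $u/v$ is the line $u=v=0$. The axis $B$ of the base rate is the line through
$$\omega_1=(1,-1,0,0)\qquad\text{and}\qquad\omega_2=(0,0,1,-1).$$

We use the following classical facts [11]. Three pairwise skew lines lie on a unique smooth quadric. This quadric carries two continuous families of lines, called rulings, and each family covers it. Lines of one ruling are pairwise skew. The lines meeting any three of them are exactly the lines of the other ruling.

**Theorem 2.** *Let $K=2$ and $G\ge2$. A set of ratio measures, finite or infinite, is possible if and only if one of the following holds.*

1. *All its axes belong to one ruling of a smooth doubly ruled quadric that meets $\Delta$, and $B$ does not belong to that ruling.*
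2. *For $i=1,2$ there are a plane $\Pi_i\not\ni\omega_i$ and a point $O_i\in\Pi_i\setminus B$ such that every axis lies in $\Pi_i$ or passes through $O_i$. Moreover, the two planes, which may coincide, contain points of $\Delta$ with the same base rate.*

*Proof.* By Proposition 3.9 we may take $G=2$. Two distinct points $x,y\in\Delta$ have the same ratio exactly when $u(x)v(y)-u(y)v(x)=0$. This means that the line $xy$ meets the axis.

Call a line *admissible* if it meets $\Delta$ and all the axes, but misses $B$. Solutions at base rates $p\ne p'$ correspond to admissible lines whose points with these base rates lie in $\Delta$. On an admissible line, the normalized cells $FP$ and $TP$ are affine functions of the base rate. Moving in the direction $\omega_1$ changes neither $FP$ nor the base rate. Hence two admissible lines have the same function $FP$ exactly when they lie in a common plane through $\omega_1$. The same holds for $TP$ and $\omega_2$.

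*Necessity.* Suppose the set is possible at base rates $p\ne p'$, and consider the lines of its solutions there.

Suppose first that, for each of $FP$ and $TP$, two of these lines intersect but have different functions for that cell. Let $O_i$ be their common point and $\Pi_i$ the plane they span, with $i=1$ for $FP$ and $i=2$ for $TP$. Then $\omega_i\notin\Pi_i$ and $O_i\notin B$. Every axis meets both lines, so it passes through $O_i$ or lies in $\Pi_i$. Both planes contain points of $\Delta$ with base rate $p$. Thus condition 2 holds.

Otherwise, for one of the two cells, any two lines with different functions are skew. That cell takes infinitely many values, so there are three pairwise skew admissible lines. Every axis meets all three and $B$ does not. Their quadric satisfies condition 1.

*Sufficiency.* It is enough to find an open interval $I$ of base rates and, for each of $FP$ and $TP$, an arc of admissible lines with two properties. The lines must stay in $\Delta$ over $I$, and the two end lines must have different functions for that cell. Two distinct affine functions agree at no more than one point. By the intermediate value theorem, every cell then takes an interval of values at almost every pair of base rates in $I^2$.

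Under condition 1, the lines of the other ruling meet all the axes, and at most two of them meet $B$. Those meeting $\Delta$ form a nonempty open subset of the ruling. So there is a short arc of admissible lines that stay in $\Delta$ over a common interval. These lines are pairwise skew, so both their functions differ.

Under condition 2, we have $B\not\subset\Pi_i$. The base rate therefore takes an open interval of values on $\Pi_i\cap\Delta$, and these two intervals overlap. The lines in $\Pi_i$ through $O_i$ meet all the axes. Only one of them meets $B$, and the base rate takes at most one value on its intersection with $\Delta$.

Choose $p_0$ in the overlap, avoiding these at most two values, and choose $x_i\in\Pi_i\cap\Delta$ with base rate $p_0$. The lines in $\Pi_i$ through $O_i$ that are close to $O_ix_i$ are admissible and stay in $\Delta$ over an interval around $p_0$. Any two of them span $\Pi_i$, which misses $\omega_i$. They give the required arcs. ∎

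Theorem 2 explains the five triples of [6]. The solution lines of {DP, EOP, FPP}, {EOP, FPP, OaE} and {PP, PE, OaE} lie, respectively, on the quadrics

$$TP\cdot TN=FN\cdot FP,\qquad TP\cdot FP=FN\cdot TN,\qquad TP\cdot FN=FP\cdot TN.$$

The axes of {EOP, PP, TE} pass through the vertex $(0,0,0,1)$, and those of {FPP, PE, TE} pass through $(1,0,0,0)$. Both satisfy condition 2 with the plane $FN=FP$. For instance, every ratio measure that does not involve $TN$ can be added to {EOP, PP, TE} at once.

## 4 Conclusion

We determined the maximal combinations of seven fairness measures for every number of classes and groups. The binary list of Defrance and De Bie holds for any number of groups, but not for more classes. With three or more classes, four of the measures can be combined, although five never can. The list then depends only on whether there are fewer groups than classes. One combination of four, {FPP, PE, TE, OaE}, is possible at all base rates and with arbitrarily high accuracy.

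Some questions remain. For $G<K$, we showed that {EOP, PP, TE, OaE}, {EOP, PE, OaE} and {DP, TE, OaE} are possible on open sets of base rates, but did not give their full feasible regions in closed form. A multiclass analogue of Theorem 2 is also open. Finally, as in [6], our results concern the existence of confusion matrices. Which of them can be reached from given features, for example by post-processing [12, 17], is a separate question.
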